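# Low-Rank Estimation of Nonlinear Panel Data Models with Unrestricted Coefficient Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a logit panel with interactive fixed effects in which each of the $NT$ observations has its own slope vector. The slopes are bounded and otherwise unrestricted. We show that their average can be estimated in polynomial time at the parametric rate, up to logarithms, when the covariates vary continuously around the origin and their unknown distribution has low rank. The factors may be arbitrarily weak, and their number need not be known. For a known design with $p$ covariates and $N\asymp T$, the exact minimax rate is $(\log NT)^{p+1}/\sqrt{NT}$. If the fixed effects are dispersed, the whole distribution of the slopes is recovered at the optimal Wasserstein rate $1/\log NT$. The estimator combines nuclear-norm regularization with a second step that removes the bias by choosing signs sequentially.

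## 1 Introduction

Economic agents differ in the level of their outcomes and in how they respond to incentives. Interactive fixed effects describe the first kind of heterogeneity without any distributional assumption. Heterogeneous responses are treated far more restrictively. Slopes are taken to be common, constant over time, of low rank, or drawn from a given distribution.

Yao (2025) brings the two kinds together in a random coefficients logit model with interactive fixed effects. The coefficients follow a parametric distribution and are redrawn independently for every unit in every period. This excludes persistent tastes, responses that move with the business cycle, and dependence between slopes and intercepts. Yao lists richer coefficient heterogeneity as an open problem.

We take the fixed effects approach to the slopes as well. Every observation has its own parameter $\beta_{it}\in\mathbb R^p$, and nothing links one $\beta_{it}$ to another. There are then $pNT$ slope parameters for $NT$ binary outcomes. No single slope or response function can be estimated consistently, so likelihood methods and the usual orthogonal scores are unavailable.

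We make three contributions. First, we estimate the average slope with error $(NT)^{-1/2}$, up to logarithms, uniformly over all bounded slope arrays (Theorem 2). The covariates may be serially dependent and have an unknown distribution that depends on the fixed effects. We need neither strong factors nor restricted strong convexity, and we solve no nonconvex problem. Higher moments and the entire distribution of the slopes are also recovered (Theorems 2 and 4).

Second, we prove matching lower bounds. For a known design, the minimax rate for a moment of order $k$ is exactly $(\log NT)^{p+k}/\sqrt{NT}$ (Theorem 3). For the distribution it is $1/\log NT$.

Third, we develop a bias correction that does not estimate the derivative of the target with respect to the fixed effects. It adds or subtracts a fixed multiple of each residual, choosing the sign before the observation is seen. The signs keep the spectral norm of the derivative matrix at the level of pure noise. For smooth average effects this gives the rate $1/(N\wedge T)$, with no logarithm and no model for the outcomes (Theorem 1).

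The paper draws on three literatures. The first concerns interactive fixed effects. Chen, Fernández-Val and Weidner (2021) and Zeleneev and Zhang (2026) study nonlinear models with common slopes. Boneva and Linton (2017) and Gao et al. (2023) allow unit-specific slopes in binary choice. In linear models, Chernozhukov et al. (2019) allow low-rank slopes, and Juodis and Weidner (2026) prove consistency for a variance-weighted average of general heterogeneous effects. Abadie et al. (2024) estimate treatment effects using factor structure in both assignments and outcomes. Armstrong, Weidner and Zeleneev (2022) obtain the rate $1/(N\wedge T)$ for a common linear slope under weak factors. We borrow their bound on the bias by the product of a spectral and a nuclear norm.

The second concerns the nonparametric mixed logit. Fox et al. (2012) identify moments of the coefficients from derivatives of the choice probability at the origin, and we apply their argument observation by observation. Fox, Kim and Yang (2016) estimate the mixing distribution, and Escanciano (2020) shows that its identification is irregular. These papers have a common mixing distribution and no fixed effects. Our passage from moments to distributions follows Kong and Valiant (2017).

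The third concerns debiasing when only one nuisance component is structured (Wang and Shah, 2020; Hirshberg and Wager, 2021), and debiasing with sequential weights (Deshpande et al., 2018). Our sign rule is a strategy in the sense of Blackwell (1956), related to defensive forecasting (Vovk, Takemura and Shafer, 2005). Its potential function is due to Allen-Zhu, Liao and Orecchia (2015), who build on Batson, Spielman and Srivastava (2012).

Section 2 presents the model, Section 3 the estimator, and Section 4 the results. Section 5 concludes. Proofs are in the Appendix.

**Notation.** Write $n=NT$ and $m=N+T$, and call $s=(i,t)$ a cell. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. For vectors, $\|\cdot\|$ is the Euclidean norm. For a multi-index $\alpha$, $b^\alpha=\prod_l b_l^{\alpha_l}$ and $|\alpha|=\sum_l\alpha_l$. The logistic distribution function is $\Lambda$, and $\operatorname{sgn}0=1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the constants in the assumptions and on the moment being estimated.

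## 2 Model

We observe $W_{it}=(Y_{it},X_{it})$, where

$$Y_{it}=\mathbb I\{X_{it}'\beta_{it}+\pi_{it}-\varepsilon_{it}\ge0\},\qquad \pi_{it}=\lambda_i'f_t. \tag{2.1}$$

The matrix $\Pi=(\pi_{it})$ has rank at most $r$, where $r\ge1$. Its entries lie in a compact interval $\Phi$ with nonempty interior. The slopes are arbitrary points of $[-B,B]^p$. All probabilities are conditional on the slopes and the fixed effects. The objects of interest are

$$\mu_\alpha=\frac1n\sum_s\beta_s^\alpha,\qquad F_{NT}=\frac1n\sum_s\delta_{\beta_s}.$$

The moments with $|\alpha|=1$ are the components of the average slope.

Our method applies to a general class of targets,

$$\tau=\frac1n\sum_s\mathbb E\,\psi(W_s,\eta_s),\qquad \mathbb E\,g_j(W_s,\eta_s)\approx0,\quad j=1,\dots,d. \tag{2.2}$$

The functions $\psi$ and $g_j$ are known and may depend on $s$. The nuisance vector $\eta_s$ lies in a compact convex set $\mathcal H\subset\mathbb R^d$. Each of its coordinates forms an $N\times T$ matrix $\eta_j$ of approximately low rank.

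### 2.1 Examples

**Example 1 (Linear Panel).** Let $Y_s=a_s+X_s\beta_s+e_s$ with $\mathbb E[e_s\mid X_s]=0$ and unrestricted $(a_s,\beta_s)$. Suppose $\mathbb EX_s=\pi_s$ has low rank. The choices $\psi=(X-\pi)Y$ and $\psi=(X-\pi)^2$ give the numerator and denominator of the variance-weighted average slope.

**Example 2 (Treatment Effects).** A binary treatment $D_s$ has mean $\Lambda(\pi_s)$, and the potential outcomes are arbitrary fixed numbers. Then $\psi=DY/\Lambda(\pi)-(1-D)Y/(1-\Lambda(\pi))$ gives the average treatment effect.

**Example 3 (Logit Panel with Unrestricted Slopes).** In (2.1), the response function $P_s(x)=\Lambda(x'\beta_s+\pi_s)$ satisfies

$$P_s(0)=\Lambda(\pi_s),\qquad \partial^\alpha P_s(0)=\Lambda^{(k)}(\pi_s)\beta_s^\alpha,\quad k=|\alpha|. \tag{2.3}$$

Let $\mathcal X$ be a cube and $U$ the uniform distribution on it. Let $\phi(x)$ collect the $U$-orthonormal Legendre products of degree at most $K$ in each coordinate, and set $\phi=0$ outside $\mathcal X$. Define

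$$G_s=\mathbb E[\phi(X_s)\phi(X_s)'],\qquad \theta_s=G_s^{-1}\mathbb E[\phi(X_s)Y_s].$$

Then $\phi'\theta_s$ is the least squares approximation to $P_s$. When $\mathcal X=[-1,1]^p$, put $v_\alpha=\partial^\alpha\phi(0)$, so that $v_\alpha'\theta_s$ approximates $\partial^\alpha P_s(0)$. With $\eta=(\pi,(G_{jl})_{j\le l})$, take

$$\begin{aligned}\psi&=\chi(\pi)\,v'G^{-1}\phi(X)Y,\\ g_0&=A_0\{\Lambda(\pi)-v_0'G^{-1}\phi(X)Y\},\\ g_{jl}&=A_1\{G_{jl}-\phi_j(X)\phi_l(X)\},\end{aligned} \tag{2.4}$$

where $A_0$ and $A_1$ are scale factors. For $\chi=1/\Lambda^{(k)}$ and $v=v_\alpha$, the target $\tau$ approximates $\mu_\alpha$.

## 3 Estimation

We first describe the procedure for independent cells. Assign each cell to one of three folds, independently and with equal probabilities.

### 3.1 First Step: Nuclear Norm Regularization

Suppose $Z_{js}$ has mean close to $h(\eta_{js})$ for a known increasing function $h$ with antiderivative $H$. Let $\hat Z_{js}=3Z_{js}$ on the fold being used and $\hat Z_{js}=0$ elsewhere. We minimize the convex criterion

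$$\sum_j\Big\{\sum_s\big[H(\eta_{js})-\hat Z_{js}\eta_{js}\big]+\nu\|\eta_j\|_*\Big\}, \tag{3.1}$$

subject to each cell's parameter lying in its parameter set.

Examples 1 and 2 need one such program, on fold 2. Example 3 needs two:

- Fold 1 gives $\hat G_s$, using $Z_{jl,s}=\phi_j(X_s)\phi_l(X_s)$ and the identity link. The eigenvalues of $\hat G_s$ are restricted to the interval $[\underline q,\bar q]$ of Assumption 2.
- Fold 2 gives $\hat\pi_s\in\Phi$, using $Z_s=v_0'\hat G_s^{-1}\phi(X_s)Y_s$ and $h=\Lambda$.

### 3.2 Second Step: Sign Balancing

For $a\in\{-1,1\}^d$, let $\Psi^a=\psi+\sum_ja_jg_j$. At the true nuisance value, the signs have a negligible effect on the mean of $\Psi^a$. They do affect its derivative in $\eta$.

Averaging $\Psi^a(W_s,\hat\eta_s)$ produces a bias proportional to $\sum_j\langle\bar J_j,\hat\eta_j-\eta_j\rangle$, where $\bar J_j$ collects the expected derivatives. An orthogonal score would make $\bar J_j$ vanish, but constructing it requires every $\beta_s$. It is enough, however, to make $\|\bar J_j\|$ small.

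Fix a scale $\sigma>0$. For an $N\times T$ matrix $J$, let

$$\tilde J=\begin{pmatrix}0&J\\J'&0\end{pmatrix},\qquad R(J)=(zI-\tilde J)^{-1},$$

where $z>\|J\|$ is the unique solution of $\sigma^2\operatorname{tr}R(J)^2=1$. Let $S(J)$ be the upper right $N\times T$ block of $R(J)^2$.

**Step 1.** Set $J_1=\dots=J_d=0$. If fold 3 has fewer than $n/4$ cells, return $\hat\tau=0$.

**Step 2.** Draw a cell $s$ uniformly from the unused cells of fold 3. Set $a_j=-\operatorname{sgn}S(J_j)_s$ for each $j$.

**Step 3.** Record $\Psi^a(W_s,\hat\eta_s)$. Put the derivative $\partial_j\Psi^a(W_s,\hat\eta_s)$ in entry $s$ of $J_j$.

**Step 4.** Carry out Steps 2–3 a total of $n_0=\lfloor n/8\rfloor$ times. Return the average $\hat\tau$ of the recorded values.

Under the serial dependence of Assumption 1, we group the periods by their remainder modulo $c_T=\lceil2c_0^{-1}\log n\rceil$. We run both steps on each of the resulting subpanels and average the estimates in proportion to subpanel size.

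The procedure consists of convex programs and $O(dn)$ eigendecompositions, which we treat as exact. Its tuning parameters are given in the proofs and do not depend on any rank. Averaging over repeated fold assignments uses all the data and cannot increase the risk.

## 4 Theoretical Results

The following assumptions concern model (2.1).

**Assumption 1 (Sampling).** (i) $\varepsilon_s$ is standard logistic and independent of $X_s$. (ii) The sequences $(W_{it})_t$ are independent across $i$ and absolutely regular, with mixing coefficient at most $Ce^{-c_0l}$ at lag $l$. (iii) $N,T\to\infty$ with $N\asymp T$.

**Assumption 2 (Covariates).** There is a known cube $\mathcal X$ with the following properties. (i) On $\mathcal X$, $X_s$ has a density $q_s$ with respect to $U$, and $0<\underline q\le q_s\le\bar q$. (ii) For every measurable $w:\mathcal X\to[-1,1]$, the matrix $(\int wq_s\,dU)_s$ is within Frobenius distance one of a matrix of rank at most $r_X$, where $r_X\ge1$.

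The densities are unknown and need not be smooth in $x$. The covariates may also fall outside $\mathcal X$. If each unit's covariates are stationary, as in Yao (2025), then (ii) holds with $r_X=1$.

Time variation is allowed too. Suppose $q_{it}(x)=q_i(x;f_t)$, where $f_t$ lies in a fixed cube in $\mathbb R^e$ and $q_i(x;\cdot)$ is holomorphic and uniformly bounded on a fixed complex neighborhood of that cube. Polynomial approximation in $f_t$ then gives $r_X=O(\log^e n)$. Gaussian covariates with a factor structure in their means are an example.

**Remark 1.** Assumption 2(ii) cannot be dropped. Let $p=1$ and $\Pi=0$, and let $X_s$ be uniform on $[-1,1]$. Given $X_s=x$, draw $\beta_s=B$ with probability

$$\frac{\tanh(Bx/4)}{\tanh(Bx/2)+\tanh(Bx/4)}\in\Big(\frac13,\frac12\Big),$$

and $\beta_s=-B/2$ otherwise. The mean slope is positive, yet the data have the same distribution as when all slopes are zero. Conditionally on the slopes, Assumptions 1 and 2(i) hold.

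### 4.1 Rate of Convergence

We begin with the general problem (2.2). A bar denotes expectation over $W_s$ at fixed $\eta$.

**Assumption SC (Sign Control).** The functions $\psi$ and $g_j$ and their means are twice continuously differentiable in $\eta$. For all $s$, $j$, $a$ and $\eta\in\mathcal H$:

(i) $|\bar g_{js}(\eta_s)|\le\epsilon$ and $|\bar\psi_s(\eta_s)|\le\sigma$;

(ii) $\partial_j\bar g_{js}\ge|\partial_j\bar\psi_s|+\sum_{l\ne j}|\partial_j\bar g_{ls}|$;

(iii) $\operatorname{Var}\Psi^a\le\sigma^2$, $\ \mathbb E(\partial_j\Psi^a)^2\le\sigma^2$, $\ |\partial_j\Psi^a|\le M$ and $\|\nabla^2\bar\Psi_s^a\|\le Q$.

Condition (ii) ensures that $a_j$ determines the sign of the $j$-th expected derivative. In our examples it is arranged by scaling the $g_j$.

**Proposition 1.** *Let the $W_s$ be independent and let Assumption SC hold. Write $\Delta_j=\hat\eta_j-\eta_j$. Let $\mathcal E$ be an event determined by the fold assignment and the data in folds 1 and 2. Suppose that on $\mathcal E$, fold 3 has at least $n/4$ cells, $\sum_j\|\Delta_j\|_*\le e_*$, and $\sum_j\|\Delta_j\|_F^2\le e_F^2$. Then, for $n\ge8$ and a universal constant $C$,*

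$$\mathbb E\big[|\hat\tau-\tau|\mathbb I_{\mathcal E}\big]\le C\Big\{\frac\sigma{\sqrt n}+d\epsilon+\Big(\sigma\sqrt m+\frac{M^5}{\sigma^4}\Big)\frac{e_*}n+\frac{Qe_F^2}n\Big\}.$$

**Theorem 1 (Average Effects).** *Let the $W_s$ be independent. Let $Z_s$ be a known bounded function of $W_s$ with $\mathbb EZ_s=h(\pi_s)$, where $h\in C^2(\Phi)$, $h'>0$, and $\Pi\in\Phi^{N\times T}$ has rank at most $r$. Let $\psi(w,\pi)$ be bounded with two bounded continuous derivatives in $\pi$. Then, for all $N$ and $T$,*

$$\mathbb E|\hat\tau-\tau|\le\frac{Cr}{N\wedge T}.$$

Theorem 1 covers Examples 1 and 2 with bounded data. For fixed $r$ and $N\asymp T$, the rate is $(NT)^{-1/2}$. Apart from one mean restriction, the $NT$ distributions may be unrelated.

### 4.2 Moments of the Slopes

**Theorem 2 (Moments).** *Let Assumptions 1 and 2 hold. Fix $\alpha$ with $k=|\alpha|\ge1$ such that $\Lambda^{(k)}$ has no zero in $\Phi$. There are polynomial-time estimators with the following properties, uniformly over slopes, fixed effects and covariate distributions.*

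*(i) If the origin is an interior point of $\mathcal X$, then*

$$\mathbb E|\hat\mu_\alpha-\mu_\alpha|\lesssim(r+r_X)\frac{(\log NT)^c}{\sqrt{NT}}.$$

*(ii) For any cube $\mathcal X$, there is $\gamma>0$ such that $\mathbb E|\hat\mu_\alpha-\mu_\alpha|\lesssim(r+r_X)(NT)^{-\gamma}$.*

The condition on $\Lambda^{(k)}$ always holds for the average slope. For second moments it requires $0\notin\Phi$. Part (ii) shows that the rate remains polynomial when no covariate is observed near the origin.

### 4.3 Minimax Rate

**Theorem 3 (Exact Rate).** *Let Assumption 1 hold with independent cells. Let the $X_s$ have known densities that are supported on $\mathcal X=[-1,1]^p$ and satisfy Assumption 2(i). Fix $r\ge2$, and fix $\alpha$ as in Theorem 2. Then*

$$\inf_{\hat\mu}\ \sup_{(\beta_s),\Pi}\ \mathbb E|\hat\mu-\mu_\alpha|\asymp\frac{(\log NT)^{p+k}}{\sqrt{NT}}.$$

*The two-step estimator, computed with the known $G_s$, attains this rate.*

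The uniform design has $r_X=1$, so a power of the logarithm is unavoidable in Theorem 2(i). Part of it is due to the fixed effects. If $\Pi$ were known, averaging $\psi(W_s,\pi_s)$ would give an error of order $(\log NT)^{p/2+k}/\sqrt{NT}$. The remaining $(\log NT)^{p/2}$ comes from a factor that is too weak to detect and that moves intercepts and slopes together.

### 4.4 Distribution of the Slopes

If $\Pi=0$, slopes equal to $\pm b$ with equal probability generate the same data as zero slopes. Recovering $F_{NT}$ therefore needs a condition on the fixed effects.

**Assumption 3 (Dispersion).** For some $\gamma>0$, every interval of length $l$ contains at most a fraction $C(l^\gamma+n^{-\gamma})$ of the $\pi_s$.

**Theorem 4 (Distribution).** *Let $\mathcal W_1$ denote the Wasserstein distance of order one.*

*(i) Let Assumptions 1–3 hold, with the origin interior to $\mathcal X$ and $r+r_X\le n^{1/4}$. There is a polynomial-time estimator with $\mathbb E\,\mathcal W_1(\hat F,F_{NT})\lesssim1/\log NT$, uniformly over the slopes.*

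*(ii) Under the sampling conditions of Theorem 3, and for any known $\Pi$, every estimator satisfies $\sup_{(\beta_s)}\mathbb E\,\mathcal W_1(\hat F,F_{NT})\gtrsim1/\log NT$.*

The lower bound uses independent and identically distributed slopes. Hence persistence, dependence on the fixed effects, and estimation of $\Pi$ do not worsen the rate for the distribution.

## 5 Conclusion

The slopes in a logit panel with interactive fixed effects can be treated as unrestricted parameters, one vector per observation. When the covariates vary around the origin, the cost for the average slope is only logarithmic, and we have determined it exactly for known designs.

Our results are risk bounds, and we have not examined finite-sample performance. A limiting distribution, the exact power of the logarithm for unknown designs, and the treatment of predetermined covariates remain open.

# Appendix

## A Proofs of Results in Section 4.1

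We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If an $N\times T$ matrix $E$ has independent centered entries, bounded by $M$ and with variances at most $\sigma^2$, then

$$\mathbb P\big\{\|E\|>C(\sigma\sqrt m+M\sqrt{\log n})\big\}\le n^{-3}. \tag{A.1}$$

By Hoeffding's inequality, fold 3 has at least $n/4$ cells except with probability at most $e^{-n/72}$.

The first lemma is the standard nuclear-norm argument, as in Negahban and Wainwright (2011).

**Lemma A.1.** *Consider (3.1) with $d$ matrices, $h'\ge b>0$, and a feasible true value. Suppose $\hat Z_j=h(\eta_j)+\Xi_j+E_j$ entrywise, with $\|E_j\|\le\nu/2$ and $\sum_j\|\Xi_j\|_F^2\le\xi^2$. Suppose each $\eta_j$ is within nuclear distance $\nu$ of a matrix of rank at most $r$. Then*

$$\sum_j\big(\|\Delta_j\|_F^2+\nu\|\Delta_j\|_*\big)\le C_b(dr\nu^2+\xi^2).$$

**Proof.** If $A$ has rank at most $r$, decomposability of the nuclear norm gives

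$$\|A+\Delta\|_*-\|A\|_*\ge\|\Delta\|_*-2\sqrt{2r}\|\Delta\|_F.$$

Replacing $A$ by $\eta_j$ costs at most $2\nu$. Let $x^2=\sum_j\|\Delta_j\|_F^2$. Comparing the criterion at $\hat\eta$ and at $\eta$ yields

$$\frac b2x^2\le\xi x+\frac\nu2\sum_j\|\Delta_j\|_*+\nu\sum_j\big(2\sqrt{2r}\|\Delta_j\|_F-\|\Delta_j\|_*+2\nu\big).$$

Thus $\frac b2x^2+\frac\nu2\sum_j\|\Delta_j\|_*\le(\xi+2\nu\sqrt{2rd})x+2d\nu^2$. The claim follows from Young's inequality. ∎

**Lemma A.2 (Balancing).** *Start from the zero matrix. At steps $u=1,\dots,n_0\le n$, add $\xi_u$ to entry $s_u$, and call the result $J^{(u)}$. Let $(s_u,\xi_u)$ be adapted to a filtration $(\mathcal F_u)$, and write $\mathbb E_u=\mathbb E[\,\cdot\mid\mathcal F_{u-1},s_u]$. Suppose that $\mathbb P(s_u=s\mid\mathcal F_{u-1})\le8/n$ for every $s$, and that*

$$|\xi_u|\le M,\qquad\mathbb E_u\xi_u^2\le\sigma^2,\qquad S(J^{(u-1)})_{s_u}\,\mathbb E_u\xi_u\le0.$$

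*Then $\mathbb E\|J^{(n_0)}\|\le C(\sigma\sqrt m+M^5/\sigma^4)$.*

**Proof.** Define the potential

$$V(J)=\min_{z>\|J\|}\big\{z+\sigma^2\operatorname{tr}(zI-\tilde J)^{-1}\big\}.$$

Then $V(J)\ge\|J\|$ and $V(0)=2\sigma\sqrt m$. Shifting $z$ by $\|A\|$ shows that $V(J+A)\le V(J)+\|A\|$. The minimizer is the $z$ that defines $R=R(J)$. Hence $\operatorname{tr}R^2=\sigma^{-2}$ and $\operatorname{tr}R\le\sqrt m/\sigma$.

For $s=(i,t)$, put $t'=N+t$ and $E=e_ie_{t'}'+e_{t'}e_i'$. Call $s$ good if $16M^2R_{ii}R_{t't'}\le1$. The number of other cells is at most

$$256M^4\sum_{i,t}R_{ii}^2R_{t't'}^2\le256M^4/\sigma^4.$$

Drawing one of them raises $V$ by at most $M$.

For a good cell, $A=\xi R^{1/2}ER^{1/2}$ has norm at most $2M(R_{ii}R_{t't'})^{1/2}\le1/2$. Therefore $(I-A)^{-1}\preceq I+A+2A^2$, and the current $z$ remains admissible. The increase in $V$ is thus at most

$$\sigma^2\big\{\xi\operatorname{tr}(R^2E)+2\xi^2\operatorname{tr}(R^2ERE)\big\}.$$

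Here $\operatorname{tr}(R^2E)=2S(J)_s$, so the first term has nonpositive conditional mean.

For the second term, let $\omega_s=(R^2)_{ii}R_{t't'}+(R^2)_{t't'}R_{ii}$. Since $R$ and $R^2$ are positive definite,

$$\operatorname{tr}(R^2ERE)=\omega_s+2R_{it'}(R^2)_{it'}\le2\omega_s,\qquad\sum_s\omega_s\le\operatorname{tr}R\,\operatorname{tr}R^2\le\frac{\sqrt m}{\sigma^3}.$$

The expected increase per step is consequently at most $(8/n)(4\sigma\sqrt m+256M^5/\sigma^4)$. Summing over the steps proves the lemma. ∎

**Proof of Proposition 1.** Condition on the fold assignment and the data in folds 1 and 2, and suppose $\mathcal E$ holds. Let $s_u$ and $a_u$ be the cell and the signs at step $u$. Let $\mathcal F_u$ be generated by the first $u$ cells and their data. At least $n/8$ cells are available at each step. Given $(\mathcal F_{u-1},s_u)$, the signs are fixed and $W_{s_u}$ has its original distribution.

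By Assumption SC(ii), $a_j\partial_j\bar\Psi_s^a\ge0$. The sign rule therefore makes each $J_j$ satisfy the conditions of Lemma A.2.

Let $\bar J_j$ have entry $\partial_j\bar\Psi_{s_u}^{a_u}(\hat\eta_{s_u})$ in cell $s_u$ and zero in unused cells. The increments of $J_j-\bar J_j$ have conditional mean zero, so Lemma A.2 also applies to them, with $2M$ in place of $M$. Hence

$$\mathbb E\|\bar J_j\|\le C(\sigma\sqrt m+M^5/\sigma^4). \tag{A.2}$$

The difference between $n_0\hat\tau$ and $\sum_u\bar\Psi_{s_u}^{a_u}(\hat\eta_{s_u})$ is a sum of martingale differences with variance at most $n_0\sigma^2$. A Taylor expansion around $\hat\eta_{s_u}$ and Assumption SC(i) give

$$\Big|\sum_u\big\{\bar\Psi_{s_u}^{a_u}(\hat\eta_{s_u})-\bar\psi_{s_u}(\eta_{s_u})\big\}\Big|\le n_0d\epsilon+\sum_j\|\bar J_j\|\,\|\Delta_j\|_*+\frac Q2e_F^2.$$

The $\Delta_j$ are fixed by the conditioning, so (A.2) controls the middle term.

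Finally, condition only on fold 3 having at least $n/4$ cells. By symmetry, $\{s_u\}$ is then a uniformly random set of $n_0$ cells. The average of $\bar\psi_s(\eta_s)$ over this set has mean $\tau$ and variance at most $\sigma^2/n_0$. Adding the bounds proves the result. ∎

**Proof of Theorem 1.** Take $d=1$ and $g=A\{h(\pi)-Z\}$ with $A=\sup|\partial_\pi\psi|/\inf h'$. Assumption SC holds with $\epsilon=0$ and constant $\sigma=M=Q$.

Take $\nu=C\sqrt m$. By (A.1) and Lemma A.1, we may take $e_*=Cr\sqrt m$ and $e_F^2=Crm$ on an event of probability at least $1-C/n$. Off this event, $\hat\tau-\tau$ is bounded. Proposition 1 now gives the bound $Crm/n$, because $n^{-1/2}\le m/n$. ∎

## B Proofs of the Upper Bounds

If the origin is interior to $\mathcal X$, we shrink the cube and rescale so that $\mathcal X=[-1,1]^p$. This preserves the assumptions. Write $\|\cdot\|_2$ for the norm of $L^2(U)$, and let $\theta_s^\circ=\int\phi P_s\,dU$. Assumption 2(i) gives $\underline qI\preceq G_s\preceq\bar qI$. Bessel's inequality then gives $\|\theta_s\|\le\bar q/\underline q$. Also, $\sup_x\|\phi(x)\|\le(K+1)^p$.

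**Lemma B.1.** *There are $C$ and $\rho<1$, not depending on $\alpha$, with the following properties.*

*(i) For any fixed cube, $\sup_{\mathcal X}|P_s-\phi'\theta_s^\circ|+\|\theta_s-\theta_s^\circ\|\le C\rho^K$.*

*(ii) If $\mathcal X=[-1,1]^p$ and $k=|\alpha|$, then*

$$|v_\alpha'\theta_s^\circ-\partial^\alpha P_s(0)|\le k!\,C^{k+1}\rho^K,\qquad\|v_\alpha\|\le C(K+1)^{p/2+k}.$$

*For fixed $\alpha$, $\|v_\alpha\|\asymp K^{p/2+k}$.*

**Proof.** We have $|\Lambda(z)|\le1$ when $|\operatorname{Im}z|\le1$. Thus $P_s$ is holomorphic and bounded by one on the tube

$$\Omega=\{x\in\mathbb C^p:\max_l|\operatorname{Im}x_l|<1/(pB)\}.$$

By Bernstein's approximation theorem, applied in the coordinate with the largest index, the Legendre coefficients of $P_s$ decay geometrically in that index. The series therefore converges geometrically on a sufficiently small complex neighborhood of the cube, uniformly in $s$. Since $\theta_s-\theta_s^\circ=G_s^{-1}\int\phi(P_s-\phi'\theta_s^\circ)q_s\,dU$, part (i) follows. Cauchy's estimate gives the first bound in (ii).

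Let $\ell_j$ be the orthonormal Legendre polynomial of degree $j$. It has the parity of $j$. Moreover, $|\ell_j(0)|\asymp1$ for even $j$ and $|\ell_j'(0)|\asymp j$ for odd $j$. Legendre's equation gives

$$\ell_j^{(a+2)}(0)=-(j-a)(j+a+1)\,\ell_j^{(a)}(0).$$

Hence $|\ell_j^{(a)}(0)|\le C(j+1)^a$. For fixed $a$, this order is attained by all large $j$ of the same parity as $a$. The remaining claims follow from $\|v_\alpha\|^2=\prod_l\sum_{j\le K}\ell_j^{(\alpha_l)}(0)^2$. ∎

For the rest of this section, take $K\asymp\log n$ large enough that $\rho^K\le n^{-2}$.

**Lemma B.2.** *Suppose the cells are independent and Assumptions 1(i) and 2 hold. Let $v_0$ be any vector with $|v_0'\theta_s-\Lambda(\pi_s)|\le\epsilon_0$ for all $s$, and put $L=K(1+\|v_0\|)$. Set both penalties to $\sqrt m$ times a sufficiently large fixed power of $L$. With probability at least $1-C/n$, the errors in all coordinates of $\hat\eta=(\hat\pi,\hat G)$ satisfy*

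$$\sum_j\big(\|\Delta_j\|_F^2+\sqrt m\|\Delta_j\|_*\big)\le L^c(r+r_X)m+Cn\epsilon_0^2.$$

**Proof.** By Assumption 2(ii), each matrix $(G_{s,jl})_s$ is within nuclear distance $(K+1)^{2p}\sqrt m$ of a matrix of rank at most $r_X$. There are at most $K^c$ such matrices. A union bound in (A.1), together with Lemma A.1 for $\xi=0$, gives the claim for $\hat G$.

For $\hat\pi$, let $\mathcal F$ be generated by the set of cells in fold 1 and their data. Put $\iota_s=\frac32\mathbb I\{s\notin\text{fold 1}\}$. Then $\hat Z=\Lambda(\Pi)+\Xi+E$, where

$$\Xi_s=\iota_s\{v_0'\hat G_s^{-1}G_s\theta_s-\Lambda(\pi_s)\},\qquad E_s=\{\hat Z_s-\mathbb E[\hat Z_s\mid\mathcal F]\}+(\iota_s-1)\Lambda(\pi_s).$$

Apply (A.1) to the first part of $E$ conditionally on $\mathcal F$, and to the second part unconditionally. This gives $\|E\|\le\nu/2$. Also, $|\Xi_s|\le C(\epsilon_0+\|v_0\|\|\hat G_s-G_s\|)$, so $\|\Xi\|_F^2\le Cn\epsilon_0^2+L^cr_Xm$. Lemma A.1 completes the proof. ∎

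**Lemma B.3.** *Let Assumptions 1 and 2 hold with $\mathcal X=[-1,1]^p$. For any vector $v$ and any $\chi\in C^2(\Phi)$, the estimator based on (2.4) satisfies*

$$\mathbb E\Big|\hat\tau-\frac1n\sum_s\chi(\pi_s)v'\theta_s\Big|\le\|\chi\|_{C^2}\|v\|\,K^c\,\frac{r+r_X}{\sqrt n}.$$

**Proof.** By scaling, assume $\|\chi\|_{C^2}\|v\|=1$. First suppose the cells are independent, and do not require $N\asymp T$. Lemma B.1 allows $\epsilon_0=1/n$.

On $\mathcal H=\Phi\times\{\underline qI\preceq G\preceq\bar qI\}$, the function $\psi$ and its first two derivatives are bounded by a power of $K$. Choose $A_0$ to be a power of $K$ with $A_0\Lambda'\ge|\partial_\pi\psi|$. Then choose $A_1$ to be a power of $K$ with $A_1\ge|\partial_{jl}\psi|+|\partial_{jl}g_0|$ for all $j\le l$.

Each $g_{jl}$ depends only on the coordinate $G_{jl}$, so Assumption SC(ii) holds. The other parts hold with $\epsilon=A_0/n$ and $\sigma=M=Q=K^c$. In addition, $|\hat\tau|\le K^c$ always. Proposition 1 and Lemma B.2 bound the risk by $K^c(r+r_X)m/n$.

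Now consider a subpanel under Assumption 1. Its periods are $c_T$ apart. By successive applications of absolute regularity, its law is within total variation distance $Cne^{-c_0c_T}\le C/n$ of the product of its marginals. Replacing the law by that product changes the risk by at most $K^c/n$. For a subpanel, the ratio corresponding to $m/n$ is $O(c_T/\sqrt n)$, and $c_T\lesssim K$. Averaging over subpanels proves the lemma. ∎

**Proof of Theorem 2.** For (i), apply Lemma B.3 with $\chi=1/\Lambda^{(k)}$ and $v=v_\alpha$. By (2.3) and Lemma B.1, its target differs from $\mu_\alpha$ by $O(1/n)$.

For (ii), let $\mathcal M$ be the set of functions that are holomorphic on $\Omega$, bounded by one, and real on $\mathbb R^p$. We claim that, for some $\vartheta\in(0,1)$,

$$|\partial^\alpha f(0)|\le C\|f\|_2^\vartheta\qquad\text{for all }f\in\mathcal M. \tag{B.1}$$

Apply the two-constants theorem in a strip with a segment removed, one coordinate at a time. This bounds $|f|$ on a small polydisc about the origin by a positive power of $\sup_{\mathcal X}|f|$. The functions in $\mathcal M$ are uniformly Lipschitz on $\mathcal X$, so $\sup_{\mathcal X}|f|\le C\|f\|_2^{2/(p+2)}$. Cauchy's estimate then gives (B.1).

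The set $\mathcal M$ is convex and symmetric, and balls in $L^2(U)$ are weakly compact. The minimax theorem gives, with $a=\vartheta/(1-\vartheta)$,

$$\min_{\|w\|_2\le R}\ \sup_{f\in\mathcal M}\Big|\partial^\alpha f(0)-\int wf\,dU\Big|=\sup_{f\in\mathcal M}\big\{\partial^\alpha f(0)-R\|f\|_2\big\}\le CR^{-a}.$$

For $R\le n$, take a minimizer $w$ and put $v=\int\phi w\,dU$. Lemma B.1(i) shows that

$$\|v\|\le R,\qquad|v'\theta_s-\partial^\alpha P_s(0)|\le C(R^{-a}+1/n). \tag{B.2}$$

The same bound holds with $\theta_s^\circ$, which is a known function of $(\beta_s,\pi_s)$. A vector satisfying (B.2) can therefore be computed by a convex program on a grid of polynomial size. The argument also applies to $\alpha=0$.

Construct $v_0$ in this way with $R=n^{\gamma_0}$, where $\gamma_0>0$ is small. By Lemma B.2, the root mean squared error of $\hat\eta$ on each subpanel is at most $(r+r_X)n^{-\gamma_1}$ for some $\gamma_1\in(0,1/4)$. This fails with probability $O(c_T/n)$.

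Construct $v$ for $\alpha$ with $R=n^{\gamma_1/2}$. Average $\psi(W_s,\hat\eta_s)$ over the sampled cells, without sign corrections. The function $\psi$ is bounded by $K^cR$ and is Lipschitz in $\eta$ with the same constant. The risk is therefore at most $K^cR(r+r_X)n^{-\gamma_1}+CR^{-a}$, which proves (ii). ∎

**Proof of the upper bound in Theorem 3.** Since $G_s$ is known, take $d=1$. Let $w_{\alpha s}=v_\alpha'G_s^{-1}\phi$, and use

$$\psi=\frac{w_{\alpha s}(X)Y}{\Lambda^{(k)}(\pi)},\qquad g=A\{\Lambda(\pi)-w_{0s}(X)Y\}.$$

By Lemma B.1,

$$\mathbb Ew_{\alpha s}(X_s)^2\le CK^{p+2k},\qquad|w_{\alpha s}|\le K^c,\qquad\mathbb E[w_{\alpha s}(X_s)Y_s]=\Lambda^{(k)}(\pi_s)\beta_s^\alpha+O(1/n).$$

These statements also hold for $\alpha=0$. The last quantity is bounded, so a constant $A$ suffices for Assumption SC(ii). The other parts hold with $\sigma=CK^{p/2+k}$, $M=K^c$, $Q=C$ and $\epsilon=C/n$.

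By (A.1), we may take $\nu=CK^{p/2}\sqrt m$. Lemma A.1 gives $e_*\lesssim K^{p/2}\sqrt m$ and $e_F^2\lesssim K^pm$ with probability at least $1-C/n$. Since $|\hat\tau|\le K^c$, Proposition 1 bounds the risk by a multiple of

$$\frac{K^{p/2+k}}{\sqrt n}+\frac{K^{p+k}m}n+\frac{K^c\sqrt m}n\lesssim\frac{K^{p+k}}{\sqrt n}.\qquad∎$$

Write $\Lambda_j=\Lambda^{(j)}/j!$. Cauchy's estimate gives

$$|\Lambda_j(\pi)|\le2^j\qquad\text{when }|\operatorname{Im}\pi|\le1/2. \tag{B.3}$$

**Lemma B.4.** *For $j\ge1$, $\Lambda_j$ is a polynomial of degree $j+1$ in $\Lambda$. There are $c>0$ and an interior point $\pi_*$ of $\Phi$ such that, for all $j\ge1$,*

$$\min_{\pi\in\Phi}\big\{|\Lambda_j(\pi)|+|\Lambda_{j+1}(\pi)|\big\}\ge c^j,\qquad|\Lambda_j(\pi_*)|\ge c^j.$$

**Proof.** In the variable $u=\Lambda(\pi)$, differentiation in $\pi$ is the operator $u(1-u)\,d/du$. By induction and Rolle's theorem, $\Lambda_j$ has degree $j+1$ in $u$ and has $j+1$ simple roots in $[0,1]$. Hence $\Lambda_j$ and $\Lambda_{j+1}$ have no common real zero in $\pi$.

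Let $\varpi=3.14159\ldots$, and write $\pi+\mathrm i\varpi=Re^{\mathrm i\vartheta}$. The partial fraction expansion of $\Lambda$ gives, uniformly on $\Phi$ and for some $\rho_1<1$,

$$(-1)^j\Lambda_j(\pi)=\sum_{l\in\mathbb Z\text{ odd}}(\pi-\mathrm i\varpi l)^{-j-1}=2R^{-j-1}\big\{\cos((j+1)\vartheta)+O(\rho_1^j)\big\}.$$

We have $|\cos((j+1)\vartheta)|+|\cos((j+2)\vartheta)|\ge\sin\vartheta$, which is bounded below on $\Phi$. This proves the first bound for large $j$. Compactness handles the remaining $j$.

By the Borel–Cantelli lemma, almost every $\vartheta$ satisfies $|\cos((j+1)\vartheta)|\ge j^{-2}$ for all large $j$. Choose $\pi_*$ with such an angle, avoiding the countably many zeros of the $\Lambda_j$. ∎

**Proof of Theorem 4(i).** Let $\bar k=\lfloor c_1\log n\rfloor$ and $\omega=n^{-1/30}$. The small constant $c_1$ is chosen last, and the other constants do not depend on it or on $\alpha$. For $1\le k=|\alpha|\le\bar k$, let $\hat\mu_\alpha$ be the estimator of Lemma B.3 with

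$$\chi=\frac{\Lambda_k}{\Lambda_k^2+\omega^2},\qquad v=\frac{v_\alpha}{k!}.$$

By (B.3), $\|\chi\|_{C^2}\le C^k\omega^{-3}$. The inequality $(K+1)^k/k!\le A^ke^{(K+1)/A}$, with a large constant $A$, gives $\|v\|\le C^kn^{1/20}$. Lemmas B.1 and B.3 then yield

$$\mathbb E|\hat\mu_\alpha-\mu_\alpha|\le C^kK^cn^{-1/10}+B^k\Big(\omega+\frac1n\#\{s:|\Lambda_k(\pi_s)|\le\sqrt\omega\}\Big).$$

By Lemma B.4, the set $\{\pi\in\Phi:|\Lambda_k(\pi)|\le\sqrt\omega\}$ consists of at most $k+1$ intervals. For small $c_1$ we have $\sqrt\omega\le c^k/2$, so $|\Lambda_k'|\ge c^k/2$ on this set. Each interval therefore has length at most $4c^{-k}\sqrt\omega$. Assumption 3 now gives, for some $\gamma'\in(0,1)$,

$$\sum_{1\le|\alpha|\le\bar k}\mathbb E|\hat\mu_\alpha-\mu_\alpha|\le C^{\bar k}n^{-\gamma'}.$$

Let $\hat F$ minimize $\sum_\alpha|\int b^\alpha dF-\hat\mu_\alpha|$ over distributions on a grid of mesh $1/n$ in $[-B,B]^p$. This is a linear program. Rounding $F_{NT}$ to the grid shows that

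$$\mathbb E\sum_\alpha\Big|\int b^\alpha\,d(\hat F-F_{NT})\Big|\le C^{\bar k}n^{-\gamma'}.$$

By Jackson's theorem, every 1-Lipschitz function on the cube that vanishes at the origin is within $C/\bar k$ of a polynomial of total degree at most $\bar k$. That polynomial is bounded on the cube, so its coefficients are at most $C^{\bar k}$. Kantorovich duality gives

$$\mathbb E\,\mathcal W_1(\hat F,F_{NT})\le C/\bar k+C^{\bar k}n^{-\gamma'}.$$

For small $c_1$, the second term is negligible. ∎

## C Proofs of the Lower Bounds

**Proof of the lower bound in Theorem 3.** We construct two priors that generate nearly the same data and different values of $\mu_\alpha$. In this proof, $K=\lfloor c_1\log n\rfloor$ for a small constant $c_1$ chosen in Step 3.

**Step 1: a direction that moves both level and slope.** Let $w=v_0/\|v_0\|\pm v_\alpha/\|v_\alpha\|$, with the sign chosen so that the two summands have a nonnegative inner product. Put $D=w'\phi/(w'v_0)$. We have $\|w\|\le2$, $\|v_0\|\le w'v_0\le2\|v_0\|$ and $|w'v_\alpha|\ge\|v_\alpha\|$. Lemma B.1 gives

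$$D(0)=1,\qquad\|D\|_2\lesssim K^{-p/2},\qquad|\partial^\alpha D(0)|\gtrsim K^k. \tag{C.1}$$

The polynomial $D=\sum_\gamma D_\gamma x^\gamma$ has total degree at most $pK$, and $|D_\gamma|\le C^K$.

**Step 2: realizing this direction by logit mixtures.** Take $\pi_*$ from Lemma B.4 and put $\pi(z)=\Lambda^{-1}(\Lambda(\pi_*)+z)$. Let $z_0=C_1^{-K}$ with $C_1$ large. By (B.3), for complex $|z|\le z_0$ and $1\le j\le2pK$,

$$|\Lambda_j(\pi(z))-\Lambda_j(\pi_*)|\le C^j|z|,\qquad|\Lambda_j(\pi(z))|\ge c^j/2.$$

Fix $0<b\le B\wedge(4p)^{-1}$. No constant in this step depends on $b$. Let $h_z$ be the unique polynomial of total degree at most $2pK$ with $\int h_z\,dU=0$ and

$$\Lambda_{|\gamma|}(\pi(z))\int u^\gamma(1+h_z)\,dU=\Lambda_{|\gamma|}(\pi_*)\int u^\gamma\,dU+zD_\gamma b^{-|\gamma|}\frac{\gamma!}{|\gamma|!} \tag{C.2}$$

for $1\le|\gamma|\le2pK$. It is holomorphic in $z$, and $h_0=0$.

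The prescribed moments of $h_z$ are at most $|z|C^Kb^{-pK}$. Legendre products of total degree at most $2pK$ have coefficients and supremum norms at most $C^K$. Expanding $h_z$ in this basis gives

$$\|h_z\|_\infty\le|z|C^Kb^{-pK}. \tag{C.3}$$

Define

$$P_z(x)=\int\Lambda(bx'u+\pi(z))\{1+h_z(u)\}\,dU(u),\qquad R_z=P_z-P_0-zD.$$

By (C.2) and $D(0)=1$, the Taylor coefficients of $R_z$ in $x$ vanish through total degree $2pK$. Bounding the remaining terms by (B.3) gives, for $x\in\mathcal X$,

$$|R_z(x)|\le(2+\|h_z\|_\infty)(2pb)^{2pK}\le(Cb)^K.$$

Now fix $b$ so small that $(Cb)^K\le2^{-K}z_0^2$. Since $R_0=0$, Schwarz's lemma gives

$$|R_z|\le2^{-K}|z|,\qquad|R_z+R_{-z}|\le2^{1-K}|z|^2. \tag{C.4}$$

**Step 3: the priors.** Let $z>0$ satisfy $z^2=c_2K^p/\sqrt n$, with $c_2$ small. Choose $c_1$ so small that $z\le z_0$ and, by (C.3), $\|h_{\pm z}\|_\infty\le1$ for large $n$. For $y\in\{0,z,-z\}$, let $F_y$ be the distribution of $bu$ when $u$ has density $1+h_y$ with respect to $U$.

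Under the first prior, $\pi_s=\pi_*$ and the slopes are independent draws from $F_0$.

Under the second prior, draw independent uniform signs $\zeta_i$ and $\xi_t$. Set $\pi_{it}=\pi(\zeta_i\xi_tz)$, and draw the slopes independently from $F_{\zeta_i\xi_tz}$. The matrix $\Pi$ is a constant plus a multiple of $\zeta\xi'$. It has rank at most two, and its entries lie in $\Phi$ for large $n$.

Denote the resulting distributions of the data by $\mathbb P_0$ and $\mathbb P_1$.

**Step 4: the data distributions are close.** Put $\bar P=(P_z+P_{-z})/2$ and $\tilde P=(P_z-P_{-z})/2$. Let $\bar{\mathbb P}$ be the law of independent cells with response function $\bar P$. All response probabilities are bounded away from zero and one. By (C.4),

$$\mathrm{KL}(\bar{\mathbb P},\mathbb P_0)\le Cn4^{-K}z^4\to0.$$

By (C.1) and (C.4),

$$\varrho_s:=\int\frac{\tilde P^2}{\bar P(1-\bar P)}q_s\,dU\le Cz^2K^{-p}=\frac{Cc_2}{\sqrt n}=:\varrho.$$

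We now use the usual second-moment calculation for a rank-one alternative. The product of two independent uniform signs is a uniform sign, so

$$1+\chi^2(\mathbb P_1,\bar{\mathbb P})=\mathbb E\prod_{i,t}(1+\varrho_{it}\zeta_i\xi_t).$$

Every monomial in the signs has expectation zero or one. The right side is therefore nondecreasing in each $\varrho_s$, and it is at most

$$\mathbb E\exp\Big(\varrho\sum_i\zeta_i\sum_t\xi_t\Big)\le\mathbb E\exp\Big(\frac{\varrho^2T}2\Big(\sum_i\zeta_i\Big)^2\Big)\le(1-n\varrho^2)^{-1/2}.$$

For small $c_2$ and large $n$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is thus at most $1/2$.

**Step 5: the targets are separated.** Let $\omega(y)=1/\Lambda^{(k)}(\pi(y))$. Then $\omega'(0)\ne0$, because $\Lambda^{(k+1)}(\pi_*)\ne0$. By (C.2),

$$\mu(y):=\int\beta^\alpha\,dF_y=\omega(y)\{\partial^\alpha P_0(0)+y\,\partial^\alpha D(0)\}.$$

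The prior means of $\mu_\alpha$ therefore differ by

$$\Gamma_n=\Big|\frac{\mu(z)+\mu(-z)}2-\mu(0)\Big|=z^2\big|\partial^\alpha D(0)\{\omega'(0)+o(1)\}+O(1)\big|\gtrsim\frac{K^{p+k}}{\sqrt n}.$$

The products $\zeta_i\xi_t$ are pairwise independent. Hence $\mu_\alpha$ has variance $O(1/n)=o(\Gamma_n^2)$ under each prior.

Given any estimator, consider the test that selects the prior whose mean is nearer to the estimate. By Step 4, it errs with probability at least $1/4$ under one of the priors. Under that prior, $|\hat\mu-\mu_\alpha|\ge\Gamma_n/4$ with probability at least $1/4-o(1)$. ∎

**Proof of Theorem 4(ii).** Let $b=B\wedge\frac14$ and $\bar k=\lceil\log_2n\rceil$. By Bernstein's theorem, the best uniform approximation to $|x|$ on $[-b,b]$ by polynomials of degree $\bar k$ has error at least $c/\bar k$. By duality, there are two distributions on $[-b,b]$ whose first $\bar k$ moments agree and whose mean absolute values differ by at least $c/\bar k$ (Cai and Low, 2011).

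Draw the first coordinates of the slopes independently from one or the other distribution, and set the remaining coordinates to zero. By (B.3), the two response functions in any cell differ by at most $2\sum_{j>\bar k}(2b)^j\le2/n$. The Kullback–Leibler divergence between the two data distributions is therefore $O(1/n)$.

Under each prior, $\int|\beta_1|\,dF_{NT}(\beta)$ is within $O_p(n^{-1/2})$ of its mean. The map $\beta\mapsto|\beta_1|$ is 1-Lipschitz, so an estimator of $F_{NT}$ yields an estimator of this integral with error at most $\mathcal W_1(\hat F,F_{NT})$. The testing argument of Step 5 gives the lower bound $c/\bar k$. ∎
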